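\documentclass[11pt]{article}

\usepackage{amsthm}
\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\N}{{\mathbf{N}}}
\newcommand{\C}{{\mathbf{C}}}
\newcommand{\R}{{\mathbf{R}}}
\newcommand{\Q}{{\mathbf{Q}}}
\newcommand{\T}{{\mathbb{T}}}
\newcommand{\ii}{{\mathrm{i}}}
\newcommand{\Dom}{{\mathcal{D}}}
\newcommand{\lie}{{\mathfrak{g}}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\ad}{ad}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{A short proof of simultaneous approximate tracking for a non-resonant system of Schr\"{o}dinger equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study finitely many bilinear Schr\"odinger equations which share one scalar control. The drifts have bases of eigenvectors with rationally independent eigenvalues, the couplings connect all levels and distinguish the equations with equal drifts, and small controls of both signs are allowed. A theorem of Chambrion states that such a system can approximately follow any continuous curve of unitary propagators, up to phases and a change of time, with the correct phases at the final time. We give a short proof, valid for unbounded operators, which needs no Galerkin approximation of the dynamics, no convexification and no final phase adjustment. It rests on a sequence of four pulses and on one elementary product formula. The only results quoted are Kronecker's theorem and the spectral theorem.
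\end{abstract}

\section{Introduction}

\subsection{Physical context}

The wave function of a quantum particle in a potential $V$, exposed to an external field of amplitude $u(t)$, obeys the equation
$$
\ii\,\frac{\partial\psi}{\partial t}=-\Delta\psi+V\psi+u(t)W\psi ,
$$
where $W$ describes the coupling with the field. When one field acts on several particles, there is one equation per particle but only one function $u$. Particles of different species have different potentials $V$. Particles of the same species may differ through $W$.

Exact controllability fails in general \cite{BMS}. Approximate controllability of one equation, under non-resonance and connectedness assumptions, was established by Chambrion, Mason, Sigalotti and Boscain \cite{CMSB}. Chambrion \cite{Ch09} then showed that, under assumptions of the same kind, all the particles can be steered together while the populations of their energy levels follow prescribed paths. This is the theorem we prove here.

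The proof in \cite{Ch09} changes the time variable, lifts the reference curve to a product of groups $SU(m)$, and follows it there by convexification \cite{AC} and a relaxation theorem. It then calls on \cite{CMSB} to pass to a second Galerkin approximation, to return to infinite dimension and to correct the final phases. For one equation, the spectral assumptions were later weakened, for controllability and for tracking in modulus, again through Galerkin approximations and convexification \cite{BCCS,BCS}. Transitions between levels can also be obtained by averaging periodic controls \cite{Ch12}.

The work closest to ours in method is that of Keyl \cite{Keyl}, who gave a much easier proof of approximate controllability. He works in the strong closure of the reachable set, obtains all changes of phase from Kronecker's theorem, and builds a Lie algebra with the Trotter and commutator formulas. Related arguments, based on the recurrence of the free evolution, are due to Bliss and Burgarth \cite{BB} and, for rank-one controls, to Lonigro \cite{Lon}. The controllability theorems of \cite{Keyl,Lon} require bounded control operators, and they concern only the end of the trajectory.

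We add two ingredients to this approach. The first is a number, the \emph{excursion}, which records how far one has to stray from the changes of phase in order to reach a given operator. It passes through product formulas, and a linear bound on it gives the tracking and the final phases together. The second is a sequence of four pulses which extracts one transition from a possibly unbounded control operator, so that all commutators are taken between finite matrices. Its pattern of signs is borrowed from selective recoupling in nuclear magnetic resonance \cite{LCYY}.

\subsection{Mathematical framework}

The setting is that of \cite{Ch09}. Let $U\subset\R$ and $\N=\{1,2,\ldots\}$. For $1\le i\le p$, let $H_i$ be a complex Hilbert space and let $A_i,B_{i,1},\ldots,B_{i,n_i}$ be skew-adjoint operators on $H_i$, bounded or not. The space $H_i$ has an orthonormal basis $(\phi_i^k)_{k\in\N}$, contained in the domains of these operators, with $A_i\phi_i^k=\ii\lambda_i^k\phi_i^k$. We consider the system
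\begin{equation}\label{EQ_system}
\frac{d\psi_{i,j}}{dt}=\big(A_i+u(t)B_{i,j}\big)\psi_{i,j},\qquad 1\le i\le p,\quad 1\le j\le n_i .
\end{equation}
As in \cite{Ch09}, solutions are defined by means of a skew-adjoint extension of $A_i+vB_{i,j}$ for each $v\in U$. Any choice of these extensions will do.

Let $H_{i,j}$ be a copy of $H_i$, with basis $(\phi_{i,j}^k)_k$. Let $H=\bigoplus_{i,j}H_{i,j}$, and let $\Dom\subset H$ be the space of finite linear combinations of the $\phi_{i,j}^k$. We write $A$, $B$ and $A+vB$ for the direct sums of the $A_i$, of the $B_{i,j}$ and of the chosen extensions. A piecewise constant control $u:[0,T_u]\to U$ has a propagator $\Phi_u$, defined by $\Phi_u(0)=I$ and
$$
\Phi_u(t')=e^{(t'-t)(A+vB)}\,\Phi_u(t)\quad\text{if } u=v \text{ on } (t,t').
$$
It takes values in the group $G$ of the unitary operators of $H$ which are \emph{block diagonal}, that is, which preserve every $H_{i,j}$.

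Let $P_i^k$ be the orthogonal projection onto the span of $\phi_{i,1}^k,\ldots,\phi_{i,n_i}^k$. The group of \emph{changes of phase} is
$$
\T=\Big\{\sum_{i,k}z_i^kP_i^k \;:\; z_i^k\in\C,\ |z_i^k|=1\Big\}.
$$
It contains $e^{tA}$ for every real $t$.

Finally, set $b_{i,j}(k,l)=\langle B_{i,j}\phi_i^k,\phi_i^l\rangle$, so that $|b_{i,j}(k,l)|=|b_{i,j}(l,k)|$. Let $\Gamma_{i,j}$ be the graph on $\N$ in which two levels $k\ne l$ are adjacent when
$$
b_{i,j}(k,l)\neq0\qquad\text{and}\qquad |b_{i,j}(k,l)|\ne|b_{i,j'}(k,l)|\ \text{ for every } j'\neq j .
$$

\subsection{Main result}

\begin{theorem}\label{THE_main}
Suppose that
\begin{itemize}
\item[(i)] the family $(\lambda_i^k)_{1\le i\le p,\,k\in\N}$ is linearly independent over $\Q$;
\item[(ii)] every graph $\Gamma_{i,j}$ is connected;
\item[(iii)] $U$ contains $\{-\delta,0,\delta\}$ for some $\delta>0$.
\end{itemize}
Let $T>0$, let $c:[0,T]\to G$ be strongly continuous with $c(0)=I$, let $F$ be a finite set of unit vectors of $H$, and let $\epsilon>0$. Then there are $T_u>T$, a piecewise constant control $u:[0,T_u]\to\{-\delta,0,\delta\}$ and an increasing homeomorphism $s:[0,T_u]\to[0,T]$ such that:
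\begin{itemize}
\item[(a)] for every $t\in[0,T_u]$ there is $D\in\T$ with $\|\Phi_u(t)\psi-D\,c(s(t))\psi\|<\epsilon$ for all $\psi\in F$;
\item[(b)] $\|\Phi_u(T_u)\psi-c(T)\psi\|<\epsilon$ for all $\psi\in F$.
\end{itemize}
\end{theorem}

This contains \cite[Theorem 1.1]{Ch09}. The connectedness chains assumed there provide a path in $\Gamma_{i,j}$ between any two levels, and $U$ is assumed there to contain a neighborhood of zero. A change of phase preserves the moduli of the coordinates. Hence, for $F=\{\phi_{i,j}^l: l\le N\}$, (a) gives
$$
\Big|\,|\langle\Phi_u(t)\phi_{i,j}^l,\phi_{i,j}^k\rangle|-|\langle c(s(t))\phi_{i,j}^l,\phi_{i,j}^k\rangle|\,\Big|<\epsilon
$$
for all $t,i,j,k$ and all $l\le N$. This is the first conclusion of \cite{Ch09} (where the letters $s$ and $t$ are interchanged in the printed inequality), and (b) is the second.

\subsection{Content of the paper}

In Section \ref{SEC_excursion}, we define the excursion and list its elementary properties. In Section \ref{SEC_finite}, we bound it along the one-parameter groups generated by finite matrices. In Section \ref{SEC_infinite}, we extend the bound to the whole of $G$ by taking a logarithm, and we deduce Theorem \ref{THE_main}. From now on (i)--(iii) are in force, and all controls are piecewise constant with values in $\{-\delta,0,\delta\}$.

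\section{Excursion of a unitary operator}\label{SEC_excursion}

\subsection{Distance to the changes of phase}

We give the unitary group of $H$ the strong topology, for which it is a metrizable topological group. For $m\in\N$ and an operator $Y$ defined at least on $\Dom$, set
$$
\Pi_m=\sum_{i=1}^p\sum_{k=1}^mP_i^k,\qquad \|Y\|_m=\|Y\Pi_m\| .
$$
This number is finite, since the range of $\Pi_m$ is a finite dimensional subspace of $\Dom$. A sequence of unitary operators $g_n$ converges strongly to a unitary $g$ if and only if $\|g_n-g\|_m\to0$ for all large $m$. For unitary $g,g',h,h'$, the identity $gh-g'h'=(g-g')h'+g(h-h')$ gives
\begin{equation}\label{EQ_telescope}
\|gh-g'h'\|_m\le\|g-g'\|_m+\|h-h'\|_m\qquad\text{if $h'$ commutes with $\Pi_m$.}
\end{equation}

We now fix an arbitrary $m$; it will be chosen in Section \ref{SEC_proof}. For $g$ unitary, define
$$
d(g)=\min_{D\in\T}\|g-D\|_m .
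$$
The minimum exists because only finitely many phases are involved. The function $d$ is strongly continuous, vanishes on $\T$ and, by (\ref{EQ_telescope}), satisfies $d(gh)\le d(g)+d(h)$.

\subsection{Definition and first properties}

For $r\ge0$, let $\mathcal R(r)$ be the closure, in the unitary group, of the set of endpoints $\Phi_u(T_u)$ of those controls for which
$$
d(\Phi_u(t))\le r\quad\text{for all } t\in[0,T_u].
$$
These sets increase with $r$. The \emph{excursion} of a unitary operator $g$ is
$$
\ex(g)=\inf\{r\ge 0: g\in\mathcal R(r)\}\in[0,+\infty].
$$

We recall Kronecker's theorem \cite[Theorem 444]{HW}: if the real numbers $\mu_1,\ldots,\mu_n$ are linearly independent over $\Q$, then for every $t_0$ the points $(e^{\ii t\mu_1},\ldots,e^{\ii t\mu_n})$, $t>t_0$, are dense in the $n$-torus. It applies to every finite subfamily of $(\lambda_i^k)$, and therefore
\begin{equation}\label{EQ_Kronecker}
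\{e^{tA}:t>t_0\}\ \text{ is strongly dense in $\T$, for every $t_0$.}
\end{equation}

\begin{prop}\label{PRO_rules}
For unitary operators $g$, $h$, $g_n$, the following hold.
\begin{itemize}
\item[(E1)] $\ex(D)=0$ for $D\in\T$.
\item[(E2)] $\ex(e^{\tau(A\pm\delta B)})\le\tau\|A\pm\delta B\|_m$ for $\tau>0$.
\item[(E3)] If $g_n\to g$ strongly, then $\ex(g)\le\liminf\ex(g_n)$.
\item[(E4)] $\ex(gh)\le\max\{\ex(h),\,\ex(g)+d(h)\}\le\ex(g)+\ex(h)$.
\end{itemize}
\end{prop}

\begin{proof}
For (E1), use the zero control and (\ref{EQ_Kronecker}). For (E2), use the constant control $v=\pm\delta$ and the bound $\|e^{t(A+vB)}\phi-\phi\|\le t\|(A+vB)\phi\|$ for $\phi\in\Dom$. Property (E3) holds because the sets $\mathcal R(r)$ are closed.

For (E4), we may assume both excursions finite. Take $r>\ex(g)$ and $r'>\ex(h)$. Choose controls $u_n$, along which $d\le r$, with endpoints $g_n\to g$, and controls $u_n'$, along which $d\le r'$, with endpoints $h_n\to h$. Apply $u_n'$ and then $u_n$. Since $d$ is subadditive, this shows that $\ex(g_nh_n)\le\max\{r',r+d(h_n)\}$. The first inequality follows by (E3) and the continuity of $d$. The second follows from $d(h)=\lim d(h_n)\le r'$.
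\end{proof}

\section{Tracking properties of finite matrices}\label{SEC_finite}

Call a bounded operator $X$ on $H$ a \emph{finite matrix} if $X=\Pi_MX\Pi_M$ for some $M$. Let $\lie$ be the set of skew-adjoint finite matrices $X$ such that
$$
\ex(e^{tX})\le|t|\,\|X\|_m\qquad\text{for all } t\in\R .
$$
By (E1), $\lie$ contains every $\ii P_i^k$.

\subsection{A product formula}

The convergence $g_n^n\to e^{tX}$ in the next proof is an elementary case of Chernoff's product formula \cite{Chernoff}, which was applied to pulse sequences with unbounded Hamiltonians in \cite{ABFH}. What matters here is that the excursion of one step is counted only once, however often the step is repeated.

\begin{prop}\label{PRO_product}
Let $X$ be a skew-adjoint finite matrix. Suppose that there are unitary operators $g(\tau)$, $\tau>0$, such that, as $\tau\to0$,
$$
\ex(g(\tau))\to0\qquad\text{and}\qquad g(\tau)\phi=\phi+\tau X\phi+o(\tau)\quad\text{for every }\phi\in\Dom .
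$$
Then $\ex(e^{tX})\le t\|X\|_m$ for every $t>0$.
\end{prop}

\begin{proof}
Put $g_n=g(t/n)$. For every large $M$, the finite rank projection $\Pi_M$ commutes with $X$, so that (\ref{EQ_telescope}) gives
$$
\|g_n^n-e^{tX}\|_M\le n\,\|g_n-e^{tX/n}\|_M\longrightarrow0 .
$$
Thus $g_n^n\to e^{tX}$ strongly. By (E4), $\ex(g_n^{k+1})\le\max\{\ex(g_n^k),\,\ex(g_n)+k\,d(g_n)\}$ for every $k$. By induction,
$$
\ex(g_n^n)\le\ex(g_n)+n\,d(g_n)\le\ex(g_n)+n\|g_n-I\|_m\longrightarrow t\|X\|_m ,
$$
and (E3) concludes the proof.
\end{proof}

\begin{prop}\label{PRO_Lie}
The set $\lie$ is a real Lie algebra.
\end{prop}

\begin{proof}
It is stable under real multiples by definition. For $X,Y\in\lie$, the operators
\begin{align*}
e^{\tau X}e^{\tau Y}&=I+\tau(X+Y)+O(\tau^2),\\
e^{\sqrt\tau X}e^{\sqrt\tau Y}e^{-\sqrt\tau X}e^{-\sqrt\tau Y}&=I+\tau[X,Y]+O(\tau^{3/2})
\end{align*}
have excursion $O(\sqrt\tau)$ by (E4). Proposition \ref{PRO_product} gives the required bound for $X+Y$ and $[X,Y]$ when $t>0$. For $t<0$, replace $(X,Y)$ by $(-X,-Y)$ in the first line and by $(Y,X)$ in the second.
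\end{proof}

\subsection{Selection of one transition}

\begin{prop}\label{PRO_pulses}
Let $P=P_i^k$ and $Q=P_i^l$ with $k\ne l$. Then $X=PBQ+QBP$ belongs to $\lie$.
\end{prop}

\begin{proof}
The operator $X$ is a finite matrix, and it is skew-adjoint since $(PBQ)^*=-QBP$. Define four elements of $\T$ and four signs by
$$
D_1=I,\quad D_2=I-2P,\quad D_3=I-2Q,\quad D_4=D_2D_3,\qquad(\sigma_1,\sigma_2,\sigma_3,\sigma_4)=(1,-1,-1,1).
$$
Then
\begin{equation}\label{EQ_echo}
\sum_{a=1}^4\sigma_aD_aBD_a=4X\qquad\text{on }\Dom .
\end{equation}
To see this, consider the entry of $B$ between two basis vectors. Conjugation by $D_2$ and by $D_3$ multiplies it by signs $\xi$ and $\xi'$, so the sum multiplies it by $(1-\xi)(1-\xi')$. This factor is $4$ if one of the two vectors is in the range of $P$ and the other in the range of $Q$. It is $0$ otherwise.

For $v=\pm\delta$, set
$$
g(\tau)=e^{-4\tau A}\prod_{a=1}^4\Big(D_a\,e^{\tau(A+\sigma_avB)}D_a\Big).
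$$
By (E1), (E2) and (E4), $\ex(g(\tau))=O(\tau)$. The five factors $f_0(\tau),\ldots,f_4(\tau)$ are strongly continuous unitary groups, whose generators act on $\Dom$ as $-4A$ and $A+v\sigma_aD_aBD_a$. Hence, for $\phi\in\Dom$,
$$
\frac{g(\tau)\phi-\phi}{\tau}=\sum_{a=0}^4f_0(\tau)\cdots f_{a-1}(\tau)\,\frac{f_a(\tau)\phi-\phi}{\tau}\longrightarrow 4vX\phi
$$
by (\ref{EQ_echo}). Proposition \ref{PRO_product} therefore applies to $4\delta X$ and to $-4\delta X$.
\end{proof}

\subsection{Reduction to one equation}

The next computation is the Vandermonde argument of \cite{AC,Ch09}, written with complex matrix units.

\begin{prop}\label{PRO_traceless}
The algebra $\lie$ contains every block diagonal skew-adjoint finite matrix whose blocks have trace zero.
\end{prop}

\begin{proof}
The skew-adjoint elements of the complex Lie algebra $\lie_\C=\lie+\ii\lie$ are exactly those of $\lie$. Fix $i$, and let $E_j^{kl}$ send $\phi_{i,j}^l$ to $\phi_{i,j}^k$ and all other basis vectors to zero. It suffices to show that $E_j^{kl}$ and $E_j^{kk}-E_j^{ll}$ lie in $\lie_\C$ for all $j$ and all $k\ne l$.

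With the notation of Proposition \ref{PRO_pulses}, $\lie_\C$ contains $P$, $X$ and $[P,X]=PBQ-QBP$. It therefore contains $Z=PBQ$ and $Z^*=-QBP$. We have
$$
Z=\sum_{j}\beta_jE_j^{kl},\qquad Y:=[Z,Z^*]=\sum_j|\beta_j|^2(E_j^{kk}-E_j^{ll}),\qquad[Y,E_j^{kl}]=2|\beta_j|^2E_j^{kl},
$$
where $|\beta_j|=|b_{i,j}(k,l)|$. So for every polynomial $f$,
$$
f(\ad Y)Z=\sum_jf(2|\beta_j|^2)\,\beta_jE_j^{kl}\in\lie_\C .
$$

Now fix $j$. If $k$ and $l$ are adjacent in $\Gamma_{i,j}$, the choice $f(x)=\prod_{j'\neq j}(x-2|\beta_{j'}|^2)$ leaves a nonzero multiple of $E_j^{kl}$, which is thus in $\lie_\C$. By (ii), any two distinct levels are joined in $\Gamma_{i,j}$ by a path without repeated vertices. Along this path, the relation $[E_j^{kq},E_j^{ql}]=E_j^{kl}$, for distinct $k,q,l$, shows that $E_j^{kl}\in\lie_\C$ for all $k\neq l$. Finally, $E_j^{kk}-E_j^{ll}=[E_j^{kl},E_j^{lk}]$.
\end{proof}

\section{Infinite dimensional tracking}\label{SEC_infinite}

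\subsection{Estimate of the excursion}

\begin{prop}\label{PRO_estimate}
For every $g\in G$, we have $\ex(g)\le\frac\pi2\,\|g-I\|_m$.
\end{prop}

\begin{proof}
Apply the spectral theorem in each block, with arguments $\theta\in(-\pi,\pi]$. It gives $g=e^X$, where $X$ is block diagonal and skew-adjoint, and $\|X\|\le\pi$. Since $|\theta|\le\frac\pi2|e^{\ii\theta}-1|$, it also gives $\|Xx\|\le\frac\pi2\|(g-I)x\|$ for all $x\in H$. Hence $\|X\|_m\le\frac\pi2\|g-I\|_m$.

Define $X_n$ on each block $H_{i,j}$ by
$$
X_n=\Pi_nX\Pi_n-\alpha\,(\Pi_{2n}-\Pi_n),\qquad\alpha=\frac1n\sum_{k=1}^n\langle X\phi_{i,j}^k,\phi_{i,j}^k\rangle ,
$$
the scalar product being linear in its first argument. The number $\alpha$ is imaginary with $|\alpha|\le\pi$, and each block of $X_n$ has trace zero. So $X_n\in\lie$ by Proposition \ref{PRO_traceless}. Moreover $\|X_n\|\le\pi$ and $X_n\to X$ strongly, so the exponential series shows that $e^{X_n}\to g$ strongly. By (E3), $\ex(g)\le\lim\|X_n\|_m=\|X\|_m$.
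\end{proof}

\subsection{Proof of Theorem \ref{THE_main}}\label{SEC_proof}

Let $\eta=\epsilon/9$. The set $K=\{c(s)\psi:s\in[0,T],\ \psi\in F\}$ is compact, so we can choose $m$ with $\|x-\Pi_mx\|\le\eta$ on $K$. Then
\begin{equation}\label{EQ_tail}
\|gx-hx\|\le\|g-h\|_m+2\eta\qquad\text{for $x\in K$ and $g,h$ unitary.}
\end{equation}
The map $(s,s')\mapsto c(s)c(s')^{-1}$ is strongly continuous on $[0,T]^2$, hence uniformly continuous for $\|\cdot\|_m$. Choose $0=s_0<\cdots<s_q=T$ such that
$$
\|c(s)c(s_k)^{-1}-I\|_m\le\eta\qquad\text{for } s\in[s_k,s_{k+1}],\quad 0\le k<q .
$$

By Proposition \ref{PRO_estimate}, $c(s_{k+1})c(s_k)^{-1}\in\mathcal R(2\eta)$. So there is a control $u_k$, along which $d\le2\eta$, whose endpoint $h_k$ satisfies
$$
\|h_k\,c(s_k)\psi-c(s_{k+1})\psi\|<\eta/q\qquad\text{for all }\psi\in F .
$$
We may assume that $u_k$ lasts longer than $T$. Indeed, appending the zero control does not increase $d$, and by (\ref{EQ_Kronecker}) there are times $t>T$ with $e^{tA}$ as close to $I$ as we wish in the strong topology.

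Let $u$ be the concatenation of $u_0,\ldots,u_{q-1}$, where $u_k$ occupies the interval $[t_k,t_{k+1}]$. Let $t\mapsto s(t)$ be the piecewise affine map with $s(t_k)=s_k$. Since the $h_k$ are unitary, induction on $k$ gives
$$
\|\Phi_u(t_k)\psi-c(s_k)\psi\|\le k\eta/q\le\eta\qquad\text{for }\psi\in F,\quad 0\le k\le q.
$$
The case $k=q$ proves (b).

For $t\in[t_k,t_{k+1}]$, we have $\Phi_u(t)=h\,\Phi_u(t_k)$, where $h=\Phi_{u_k}(t-t_k)$ satisfies $\|h-D\|_m\le2\eta$ for some $D\in\T$. Let $\psi\in F$ and $x=c(s_k)\psi$. By (\ref{EQ_tail}),
\begin{align*}
\|\Phi_u(t)\psi-D\,c(s(t))\psi\|&\le\|\Phi_u(t_k)\psi-x\|+\|hx-Dx\|+\|x-c(s(t))c(s_k)^{-1}x\|\\
&\le\eta+4\eta+3\eta<\epsilon .
\end{align*}
This proves (a). \qed

\begin{rem}
The tracking of density matrices follows. Given a density matrix $\rho$ on each $H_{i,j}$, put in $F$ finitely many orthonormal eigenvectors of each, with total weight at least $1-\epsilon$. The projections onto two unit vectors $x$ and $y$ differ by at most $2\|x-y\|$ in trace norm. Hence $\Phi_u(t)\rho\,\Phi_u(t)^*$ is within $4\epsilon$ of $D\,c(s(t))\rho\,c(s(t))^*D^*$ in trace norm, and one may take $D=I$ at the final time.
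\end{rem}

\begin{rem}
The four pulses use both signs of the control, and they use the changes of phase provided by (i). Both are available under the hypotheses of \cite[Theorem 1.1]{Ch09}. The argument does not recover the results of \cite{BCCS,BCS} for nonnegative controls or resonant spectra, and it gives no estimate of the $L^1$ norm of the control.
\end{rem}

\end{document}
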